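# A short proof of strong convergence of an inertial shrinking projection algorithm for split generalized equilibrium, monotone inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owolabi, Alakoya and Mewomo introduced an inertial shrinking projection algorithm for a common solution of three problems in Hilbert spaces: a split generalized equilibrium problem, a monotone inclusion, and a fixed point problem for $k$-strictly pseudocontractive multivalued mappings with the endpoint condition. We give a short proof of their strong convergence theorem, based on one inequality and one passage to the limit in norm. Weak convergence, Opial's property, demiclosedness and the maximality of a sum of monotone operators are not used. We assume that a common solution exists, that their control conditions hold, and that the leading averaging weight is at least $k$ at every iteration. Their proof uses this last condition, although their statement guarantees it only eventually. An example shows that it cannot be omitted, and we determine when the conclusion holds without it.

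**Mathematics Subject Classification (2010):** 65K15, 47J25, 65J15.

**Keywords:** Split generalized equilibrium problem, monotone inclusion, shrinking projection method, inertial method, strict pseudocontraction, multivalued mapping.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. For a bifunction $G:C\times C\to\mathbb R$, the *equilibrium problem* of Blum and Oettli [3] asks for $p\in C$ with
$$G(p,y)\ge0\qquad\forall y\in C.\tag{1.1}$$
Given a bounded linear operator $A:H_1\to H_2$ and bifunctions $F_1,\phi_1$ on $C$ and $F_2,\phi_2$ on $Q$, the *split generalized equilibrium problem* of Kazmi and Rizvi [7] asks for $p\in C$ such that $Ap\in Q$ and
$$(F_1+\phi_1)(p,y)\ge0\quad\forall y\in C,\qquad (F_2+\phi_2)(Ap,y)\ge0\quad\forall y\in Q.\tag{1.2}$$
We also consider the *monotone inclusion problem* and the *common fixed point problem*
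$$0\in(B+D)p,\qquad p\in S_ip\quad(i=1,\dots,m).\tag{1.3}$$
Here $B$ is monotone and Lipschitz continuous, $D$ is maximal monotone, and the $S_i$ are multivalued strict pseudocontractions. We write $\Gamma$ for the set of points solving both (1.2) and (1.3).

Tseng [18] solved the inclusion in (1.3) by a forward-backward-forward method, which Gibali and Thong [6] equipped with a self-adaptive step size. In 2008, Takahashi, Takeuchi and Kubota [16] introduced the shrinking projection method for nonexpansive mappings. From a point $y_n$ computed from $x_n$, it forms
$$C_{n+1}=\{p\in C_n:\|y_n-p\|\le\|x_n-p\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.4}$$
Phuengrattana and Lerkchaiyaphum [14] applied this method to (1.2) together with fixed points of nonexpansive multivalued mappings, and Olona et al. [12] added inertia and an adaptive step size. Tan, Zhou and Qin [17] studied inertial projection methods for the inclusion.

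Owolabi, Alakoya and Mewomo [13] combined these devices in Algorithm 3.1 below. Their main result, [13, Theorem 4.4], asserts that the iterates converge strongly to $P_\Gamma x_0$. Their proof, the only one we know, estimates the residuals one after another. It then treats weak cluster points by a separate argument for each of the four constraints.

The closest earlier work on the method of proof concerns (1.4) in the abstract. Kimura and Takahashi [8] obtained the limit of the iterates as the projection onto $\bigcap_nC_n$. Bauschke, Chen and Wang [2] used a Cauchy sequence argument to show that closedness in norm can replace demiclosedness, and Uba [19] has given an inertial result of this kind. We borrow these ideas. Those results assume that the cuts contain the solution set and that a suitable closedness condition holds. For Algorithm 3.1, verifying these two properties is the main task.

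We verify both by reading the three implicit steps of the algorithm as points on the graphs of monotone operators. Monotonicity gives a single inequality containing every residual, and closedness of the graphs identifies the limit. The individual estimates are of a familiar kind and are credited below. Our contribution is their arrangement, which shortens the proof of [13] as follows.

| In [13] | Here |
|---|---|
| Successive estimates of the residuals | One inequality, (4.3) |
| Weak cluster points and Opial's property | Not needed |
| Two limit arguments for the bifunctions, and a third using maximality of $B+D$ | Lemma 2.3, for all three |
| Demiclosedness of $I-S_i$, assumed | Not needed |
| Closedness and convexity of $\Gamma$, quoted | Not needed |

Apart from elementary Hilbert space facts, we quote only the existence of resolvents, which is needed even to write the algorithm down.

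The printed statement of [13, Theorem 4.4] needs one correction. The passage from (4.16) to (4.17) in [13] requires the weight $\alpha_{n,0}$ to dominate the pseudocontraction constants for every $n$, whereas the stated hypotheses give this only for large $n$. We list the requirement as (C3). Example 6.1 shows that the theorem is false without it, and Corollary 4.3 covers every remaining case in which the printed conclusion is true.

Section 2 collects the preliminaries and Section 3 recalls the algorithm. The proof is in Section 4. Section 5 records two applications, Section 6 contains the example, and Section 7 concludes.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. All limits are in norm. The metric projection $P_K$ satisfies
$$\|y-P_Kx\|^2\le\|y-x\|^2-\|P_Kx-x\|^2\qquad(x\in H,\ y\in K).\tag{2.1}$$

Let $CB(K)$ be the family of nonempty closed bounded subsets of $K$, with the Hausdorff metric $\mathcal H$. A mapping $S:K\to CB(K)$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
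$$\mathcal H(Sx,Sy)^2\le\|x-y\|^2+k\|(x-u)-(y-v)\|^2$$
for all $x,y\in K$, $u\in Sx$ and $v\in Sy$ (see [4, 13]). Since $d(u,Sy)\le\mathcal H(Sx,Sy)$, this implies
$$d(u,Sy)^2\le\|x-y\|^2+k\|(x-u)-(y-v)\|^2.\tag{2.2}$$

An operator $M:H\to2^H$ is *monotone* if $\langle\xi-\eta,x-y\rangle\ge0$ whenever $\xi\in Mx$ and $\eta\in My$.

**Assumption 2.1.** The bifunction $G:K\times K\to\mathbb R$ satisfies, for all $x,y,z\in K$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Following Aoyama, Kimura and Takahashi [1], put
$$M_Gz=\{\xi\in H:G(z,y)\ge\langle\xi,y-z\rangle\ \ \forall y\in K\}\qquad(z\in K),$$
and $M_Gz=\emptyset$ for $z\notin K$. The zeros of $M_G$ are exactly the solutions of the equilibrium problem for $G$. Moreover $M_G$ is monotone, because $\xi\in M_Gx$ and $\eta\in M_Gy$ give
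$$\langle\xi-\eta,x-y\rangle\ge-G(x,y)-G(y,x)\ge0.$$

**Lemma 2.2** (Existence of resolvents). *Let $r>0$ and $x\in H$.*

(i) [11] *If $D$ is maximal monotone, there is $z\in H$ with $x\in z+rDz$.*

(ii) [3], [5, Lemma 2.12] *If $G$ satisfies Assumption 2.1, there is $z\in K$ with $G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in K$.*

For $M=D$ or $M=M_G$, the lemma says that there is $z$ with $(x-z)/r\in Mz$. By monotonicity this $z$ is unique, and we denote it by $J_r^Mx$. The next fact is standard.

**Lemma 2.3.** *Let $M$ be monotone with $I+M$ surjective. If $\xi_n\in Mx_n$, $x_n\to x$ and $\xi_n\to\xi$, then $\xi\in Mx$.*

*Proof.* Choose $y$ and $\eta\in My$ with $y+\eta=x+\xi$. Then
$$0\le\langle\xi_n-\eta,x_n-y\rangle\to\langle\xi-\eta,x-y\rangle=-\|x-y\|^2.$$
Hence $y=x$ and $\eta=\xi$. ∎

## 3. The Method

The following hypotheses are in force throughout Sections 3 and 4.

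- $A:H_1\to H_2$ is bounded and linear.
- The bifunctions $G_1=F_1+\phi_1$ on $C$ and $G_2=F_2+\phi_2$ on $Q$ satisfy Assumption 2.1. We write $M_j=M_{G_j}$.
- $B:H_1\to H_1$ is monotone and $L$-Lipschitz with $L>0$, and $D:H_1\to2^{H_1}$ is maximal monotone.
- $S_i:C\to CB(C)$ is $k_i$-strictly pseudocontractive for $i=1,\dots,m$, and $k=\max_ik_i$. The endpoint condition holds: $S_ip=\{p\}$ for all $i$ and every common fixed point $p$.
- The solution set is nonempty:
$$\Gamma=\{p\in C:\ 0\in M_1p,\ \ 0\in M_2Ap,\ \ 0\in(B+D)p,\ \ p\in S_ip\ \ \forall i\}\ne\emptyset.$$

The parameters are a bounded real sequence $\{\theta_n\}$, numbers $\tau_n,r_n>0$, and weights $\alpha_{n,i}\ge0$ with $\sum_{i=0}^m\alpha_{n,i}=1$. The control conditions are:

- (C1) $0<\inf_n\tau_n\le\sup_n\tau_n<2$ and $\liminf_nr_n>0$;
- (C2) $\liminf_n\alpha_{n,i}(\alpha_{n,0}-k)>0$ for $i=1,\dots,m$;
- (C3) $\alpha_{n,0}\ge k$ for all $n$.

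**Algorithm 3.1** ([13]).

**Initialization.** Take $x_0,x_1\in H_1$, $s_1>0$, $\mu\in(0,1)$ and $C_1=C$. For $n\ge1$, proceed as follows.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put
$$b_n=J^{M_2}_{r_n}Aw_n,\qquad e_n=Aw_n-b_n,\qquad a_n=w_n-\gamma_nA^*e_n,\qquad z_n=J^{M_1}_{r_n}a_n,$$
where $\gamma_n=\tau_n\|e_n\|^2/\|A^*e_n\|^2$ if $e_n\ne0$, and $\gamma_n\ge0$ is arbitrary otherwise.

**Step 3.** Choose $u_{n,i}\in S_iz_n$ and put $y_n=\alpha_{n,0}z_n+\sum_{i=1}^m\alpha_{n,i}u_{n,i}$.

**Step 4.** Put $v_n=J^D_{s_n}(y_n-s_nBy_n)$, $\ t_n=v_n-s_n(Bv_n-By_n)$, and
$$s_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|y_n-v_n\|}{\|By_n-Bv_n\|},\,s_n\right\}&\text{if }By_n\ne Bv_n,\\[2mm] s_n&\text{otherwise.}\end{cases}$$

**Step 5.** With $\rho_n=\mu s_n/s_{n+1}$, put
$$C_{n+1}=\{p\in C_n:\|t_n-p\|^2+(1-\rho_n^2)\|y_n-v_n\|^2\le\|w_n-p\|^2\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$

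**Remark 3.2.**

(i) The mapping $J_r^{M_j}$ is the one denoted by $T_r^{(F_j,\phi_j)}$ in [13]. We have only named the intermediate quantities of their algorithm.

(ii) The hypotheses of [13] on the bifunctions imply ours. There, $F_j$ satisfies (A1)–(A4). The bifunction $\phi_j$ is monotone and nonnegative on the diagonal, hence zero on it. It is also upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. So $\phi_j$ satisfies (A1)–(A4), and therefore so does $F_j+\phi_j$.

(iii) We do not need four further assumptions of [13]: demiclosedness of $I-S_i$, upper semicontinuity of $F_2$ in its first variable, the compactness condition in [13, Assumption 2.5], and convergence of the weights.

## 4. Convergence Analysis

Since $B$ is $L$-Lipschitz, $\{s_n\}$ is nonincreasing and bounded below by $\min\{s_1,\mu/L\}$, so it has a positive limit. Also $s_{n+1}\|By_n-Bv_n\|\le\mu\|y_n-v_n\|$ by definition. Therefore
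$$\|t_n-v_n\|\le\rho_n\|y_n-v_n\|,\qquad\rho_n\to\mu<1.\tag{4.1}$$
The three resolvent steps say that
$$\frac{e_n}{r_n}\in M_2b_n,\qquad\frac{a_n-z_n}{r_n}\in M_1z_n,\qquad\frac{y_n-t_n}{s_n}-Bv_n\in Dv_n.\tag{4.2}$$
For the last of these, note that its left side equals $(y_n-s_nBy_n-v_n)/s_n$. This reading of Tseng's step is due to Solodov and Svaiter [15].

The next lemma adds up four classical types of estimate; compare [9], [5], [10] and [6, 18], respectively. It does not use (C2) or (C3).

**Lemma 4.1.** *The step size $\gamma_n$ is well defined, and every $p\in\Gamma$ satisfies*
$$\|t_n-p\|^2+(1-\rho_n^2)\|y_n-v_n\|^2+R_n\le\|w_n-p\|^2,\tag{4.3}$$
*where*
$$R_n=\Big(\frac2{\tau_n}-1\Big)\|w_n-a_n\|^2+\|a_n-z_n\|^2+(\alpha_{n,0}-k)\sum_{i=1}^m\alpha_{n,i}\|u_{n,i}-z_n\|^2.$$

*Proof.* We omit the index $n$. Comparing (4.2) with $0\in M_2Ap$, $0\in M_1p$ and $0\in(B+D)p$, monotonicity gives
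$$\langle e,b-Ap\rangle\ge0,\qquad\langle a-z,z-p\rangle\ge0,\qquad\langle y-t,v-p\rangle\ge0.\tag{4.4}$$
We follow the path $w\to a\to z\to y\to t$.

The first inequality in (4.4) gives $\langle A^*e,w-p\rangle=\langle e,e+b-Ap\rangle\ge\|e\|^2$. So $A^*e\ne0$ when $e\ne0$, and $\gamma$ is well defined. Since $\|w-a\|^2=\tau\gamma\|e\|^2$,
$$\|a-p\|^2\le\|w-p\|^2-2\gamma\|e\|^2+\|w-a\|^2=\|w-p\|^2-\Big(\frac2\tau-1\Big)\|w-a\|^2.$$

The second inequality in (4.4) gives
$$\|z-p\|^2\le\|a-p\|^2-\|a-z\|^2.$$

By (2.2) and $S_ip=\{p\}$, we have $\|u_i-p\|^2\le\|z-p\|^2+k\|u_i-z\|^2$, that is,
$$2\langle u_i-z,z-p\rangle\le(k-1)\|u_i-z\|^2.\tag{4.5}$$
Put $\sigma=\sum_{i\ge1}\alpha_i\|u_i-z\|^2$. As $y-z=\sum_{i\ge1}\alpha_i(u_i-z)$, the Cauchy–Schwarz inequality gives $\|y-z\|^2\le(1-\alpha_0)\sigma$. Hence
$$\|y-p\|^2=\|z-p\|^2+2\langle y-z,z-p\rangle+\|y-z\|^2\le\|z-p\|^2-(\alpha_0-k)\sigma.$$

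Finally, (4.1) and the third inequality in (4.4) give
$$\begin{aligned}\|t-p\|^2&=\|y-p\|^2-\|y-v\|^2+\|t-v\|^2-2\langle y-t,v-p\rangle\\&\le\|y-p\|^2-(1-\rho^2)\|y-v\|^2.\end{aligned}$$
The sum of the four estimates is (4.3). ∎

**Theorem 4.2.** *Assume the hypotheses of Section 3 and (C1)–(C3). Then Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to $P_\Gamma x_0$, the unique point of $\Gamma$ nearest to $x_0$.*

*Proof.* **Step 1: the iterates converge.** The inequality defining $C_{n+1}$ is affine in $p$, so every $C_n$ is closed and convex. By (C1) and (C3), $R_n\ge0$, so (4.3) gives $\Gamma\subset C_n$ by induction. Thus the algorithm is well defined, and $K=\bigcap_nC_n$ contains $\Gamma$.

For $l\ge n\ge2$ we have $x_l\in C_n$, so (2.1) gives
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2.$$
Hence $\|x_n-x_0\|$ is nondecreasing for $n\ge2$. It is at most $d(x_0,K)$, so it converges, and the same inequality shows that $\{x_n\}$ is Cauchy. Its limit $q$ lies in $K$ and satisfies $\|q-x_0\|\le d(x_0,K)$, so $q=P_Kx_0$. Since $\Gamma\subset K$, it only remains to show that $q\in\Gamma$.

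**Step 2: the intermediate points converge.** As $\{\theta_n\}$ is bounded, $w_n\to q$. As $q\in C_{n+1}$,
$$\|t_n-q\|^2+(1-\rho_n^2)\|y_n-v_n\|^2\le\|w_n-q\|^2\to0.$$
By (4.1), it follows that $t_n$, $v_n$ and $y_n$ all tend to $q$. Letting $n\to\infty$ in (4.3), for any one $p\in\Gamma$, now gives $R_n\to0$. By (C1) and (C2), $a_n$, $z_n$ and each $u_{n,i}$ therefore tend to $q$. Moreover,
$$\tau_n\|e_n\|^2=\|w_n-a_n\|\,\|A^*e_n\|\le\|A\|\,\|w_n-a_n\|\,\|e_n\|,$$
so $e_n\to0$ and $b_n\to Aq$.

**Step 3: the limit is a solution.** The sequences $\{r_n\}$ and $\{s_n\}$ are bounded away from zero, and $B$ is continuous. By Lemma 2.3 we may pass to the limit in (4.2), which gives
$$0\in M_2Aq,\qquad0\in M_1q,\qquad-Bq\in Dq.$$
Next fix $i$ and $v\in S_iq$. Taking $x=z_n$, $u=u_{n,i}$ and $y=q$ in (2.2) and passing to the limit gives
$$d(q,S_iq)^2\le k\|q-v\|^2.$$
The infimum over $v$ yields $d(q,S_iq)^2\le k\,d(q,S_iq)^2$. Since $k<1$ and $S_iq$ is closed, $q\in S_iq$. Thus $q\in\Gamma$. ∎

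The same proof settles what happens under (C1) and (C2) alone. In that case (C2) provides an index $N$ such that $\alpha_{n,0}\ge k$ for all $n\ge N$.

**Corollary 4.3.** *Assume the hypotheses of Section 3, (C1) and (C2), and let $N$ be as above. A sequence generated by Algorithm 3.1 converges to $P_\Gamma x_0$ if and only if $P_\Gamma x_0\in C_N$.*

*Proof.* Any limit of $\{x_n\}$ lies in the closed set $C_N$. Conversely, let $p=P_\Gamma x_0\in C_N$. Since $R_n\ge0$ for $n\ge N$, (4.3) gives $p\in K=\bigcap_nC_n$. The rest of Steps 1–3 applies with this $p$ and gives $x_n\to q=P_Kx_0\in\Gamma$. As $p\in K$, we have $\|q-x_0\|\le\|p-x_0\|$, and so $q=p$. ∎

**Remark 4.4.** The family $\{S_i\}$ is called countable in [13], although the algorithm there uses $m$ mappings. Theorem 4.2 also holds for $m=\infty$, provided that $k=\sup_ik_i<1$. Indeed, (4.5) gives $\|u_{n,i}-z_n\|\le2\|z_n-p\|/(1-k)$ for all $i$. All the series then converge absolutely, and the proof is unchanged.

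## 5. Applications

As in [13], two choices of bifunctions give special cases. In both, we take $\phi_1=\phi_2=0$ and keep the remaining hypotheses of Theorem 4.2, including $\Gamma\ne\emptyset$.

### 5.1. Split Minimization Problem

Let $f:C\to\mathbb R$ and $g:Q\to\mathbb R$ be convex and lower semicontinuous. Then $F_1(x,y)=f(y)-f(x)$ and $F_2(x,y)=g(y)-g(x)$ satisfy Assumption 2.1. The iterates converge strongly to the point nearest to $x_0$ among the solutions $p$ of (1.3) such that $p$ minimizes $f$ on $C$ and $Ap$ minimizes $g$ on $Q$.

### 5.2. Split Variational Inequality Problem

Let $f:C\to H_1$ and $g:Q\to H_2$ be monotone and continuous. Then $F_1(x,y)=\langle f(x),y-x\rangle$ and $F_2(x,y)=\langle g(x),y-x\rangle$ satisfy Assumption 2.1. The iterates converge strongly to the point nearest to $x_0$ among the solutions $p\in C$ of (1.3) such that $Ap\in Q$ and
$$\langle f(p),y-p\rangle\ge0\quad\forall y\in C,\qquad\langle g(Ap),y-Ap\rangle\ge0\quad\forall y\in Q.$$

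## 6. A Numerical Example

The following exact computation shows that (C3) cannot be omitted.

**Example 6.1.** Let $H_1=H_2=\mathbb R$, $C=Q=[-3,1]$, $A=I$, $F_j=\phi_j=0$ and $B=D=0$. Take $m=1$ and
$$S_1x=\{\min(x,-3x)\}.$$
Every difference quotient $\lambda$ of this function lies in $[-3,1]$, and so satisfies $\lambda^2\le1+\frac12(1-\lambda)^2$. Thus $S_1:C\to CB(C)$ is $\frac12$-strictly pseudocontractive, and $\Gamma=[-3,0]$.

Choose $x_0=x_1=1$, $\theta_n=0$, $r_n=\tau_n=s_1=1$, $\mu=\frac12$, and
$$(\alpha_{1,0},\alpha_{1,1})=\left(\tfrac14,\tfrac34\right),\qquad(\alpha_{n,0},\alpha_{n,1})=\left(\tfrac34,\tfrac14\right)\quad(n\ge2).$$
All the printed hypotheses of [13] hold. In particular, $I-S_1$ is demiclosed by continuity, and the compactness condition is vacuous because $C$ and $Q$ are compact. Condition (C3) fails only at $n=1$.

We find $w_1=z_1=1$, $u_{1,1}=-3$ and $y_1=v_1=t_1=-2$. Hence $C_2=[-3,-\frac12]$ and $x_2=-\frac12$. This point lies in $\Gamma$, and every later step leaves it fixed. Therefore $x_n\to-\frac12$, whereas $P_\Gamma x_0=0$.

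## 7. Conclusion

When a common solution exists, the strong convergence theorem of [13] follows from the inequality (4.3) and a passage to the limit in (4.2) and (2.2). The proof needs neither the weak topology nor demiclosedness. It requires the condition $\alpha_{n,0}\ge k$ for all $n$, which the original proof also uses and which cannot be omitted from the statement.
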